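# Learning the Eigenfunctions via Over-Parameterization in Sequence Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-parameterized gradient flow can learn the eigenvalues of a kernel whose eigenfunctions are given. We show that it can also learn the eigenfunctions, from an arbitrary library of orthonormal systems and with no incoherence assumption. Pooling the $M$ vectors of the library and training a product $a_j\beta_j$ for each is not enough: at any depth and stopping time, the error can be of order $n^{-1/2}$ when the best kernel achieves $n^{-1}$. We add a spectral-norm constraint on $a$ and a fixed weight decay on $\beta$. At a stopping time that requires no knowledge of the signal, the flow then comes within a factor $O(\ln^2M)$ of the best kernel in hindsight, over all eigenvalues and all eigenbases in the library. For libraries such as wavelet packets, it competes with exponentially many bases using $2M$ parameters and polynomially many gradient steps. At infinite width and small initialization, both additions can be dropped. The plain two-layer flow then attains the optimal factor $O(\ln M)$ and competes with any finite family of kernels.

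## 1 Introduction

A neural network in the tangent kernel regime behaves like kernel regression with a fixed kernel (Jacot et al., 2018). Its accuracy then depends on how well the eigenfunctions and eigenvalues of that kernel happen to suit the target. Outside this regime the kernel changes during training, and one would like to know how good a kernel training can find.

Li and Lin (2024) answered this question for the eigenvalues. They fix an orthonormal basis, write each coefficient as a product $a_j\beta_j$, and train both factors. Stopped at a time of order $\sqrt n$, their gradient flow nearly attains the risk of an oracle that chooses the eigenvalues with knowledge of the target. They leave open whether over-parameterization can learn the eigenfunctions as well.

Later work extends the fixed-basis result to random design (Li and Lin, 2025a) and treats a rotating basis in Gaussian single- and multi-index models (Li and Lin, 2025b). Huang et al. (2026) give a measure of alignment that applies to any learned kernel, and leave a general theorem for evolving eigenfunctions to future work. The difficulty is that candidate eigenfunctions from different bases can be almost collinear. The coordinates no longer decouple, and the restricted isometry conditions used for sparse regression (Vaškevičius et al., 2019; Zhao et al., 2022) fail.

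In this work, we prove such a theorem for every finite library of orthonormal systems. Our benchmark is the ideal risk in the best basis of the library. Donoho and Johnstone (1994b) reached it by a penalized combinatorial search. We reach it by early-stopped gradient flow.

### 1.1 Our contributions

**Limitations of learning only the eigenvalues.** There is a small family of signals on which every fixed basis fails, although each signal is one-sparse in the library. The obvious remedy is to run the flow of Li and Lin on the union of the candidate bases. We show that it can lose a factor $\sqrt n$ at every depth, even with only two candidates.

**Learning the best eigenbasis.** We keep the parameterization $a_j\beta_j$ and its initialization, constrain the norm of the feature layer, and put a fixed weight decay on the output layer. For every library and every signal, the resulting flow is within a factor $O(\ln^2M)$ of the best eigenbasis with the best eigenvalues (Theorem 3.1). The leading eigenspace of the learned kernel satisfies the same bound (Proposition 3.4). The proof rests on an exact Lyapunov identity for the joint non-convex dynamics.

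**Benefits of wider parameterization.** With infinitely many random features, the unconstrained flow on the plain squared loss has a closed-form vector field. It competes with any finite family of kernels, and for a library of bases it loses only the unavoidable factor $\ln M$ (Theorem 3.2).

### 1.2 Notations

We write $a\odot b$ for the entrywise product, $|x|=\sum_j|x_j|$, and $\mathbf 1_S$ for the indicator vector of $S$. The symbol $\preceq$ denotes the positive semidefinite order. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, where the constant $C$ may change from line to line.

## 2 Limitations of Learning Only the Eigenvalues

Let $H$ be a real Hilbert space, such as $\ell^2$ or $L^2$. We observe
$$z=\theta^*+\xi,\tag{1}$$
where $\xi$ is Gaussian white noise of level $\epsilon$, so that $\langle\xi,v\rangle\sim N(0,\epsilon^2\|v\|^2)$. In coordinates this is the Gaussian sequence model. Regression on $n$ fixed design points is the case $H=\mathbb R^n$ with the empirical norm and $\epsilon^2\asymp1/n$. All our constructions involve finitely many directions, so in the proofs we take $H$ finite-dimensional. No constant depends on its dimension.

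Let $e_1,\dots,e_M$ be unit vectors. A *library* $\mathcal B$ is a family of index sets $B$, covering $\{1,\dots,M\}$, such that each $(e_j)_{j\in B}$ is orthonormal. Nothing is assumed about the angles between different systems. Let $\mathcal S$ consist of all subsets of members of $\mathcal B$, and put $P_S=\sum_{j\in S}e_j\otimes e_j$. The *ideal risk* in $B$ is
$$\mathcal R_B(\epsilon)=\|(I-P_B)\theta^*\|^2+\sum_{j\in B}\min\big(\langle\theta^*,e_j\rangle^2,\epsilon^2\big)=\min_{S\subseteq B}\big\{\|(I-P_S)\theta^*\|^2+\epsilon^2|S|\big\}.$$
For a complete basis, this is $\epsilon^2\Phi(\epsilon)+\Psi(\epsilon)$ in the notation of Li and Lin. We have $(1-c)^2\theta^2+c^2\epsilon^2\ge\frac12\min(\theta^2,\epsilon^2)$ for all $c$. Hence every fixed kernel with eigenfunctions $B$ has risk at least $\mathcal R_B(\epsilon)/2$, whatever its eigenvalues and stopping time. Our goal is to match $\min_B\mathcal R_B(\epsilon)$.

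The claims in the following two examples are proved in Appendix B.

**Example 2.1 (No fixed basis suffices).** Let $\epsilon^{-2}=N$ be a power of two. There is a set of at most $N^4$ unit vectors with the following property. For every orthonormal basis $(v_i)$ and every estimator of the form $\sum_i\psi_i(\langle z,v_i\rangle)v_i$, some $\theta^*$ in the set has risk at least an absolute constant. This covers every fixed kernel, and the flows of Li and Lin at every depth and deterministic stopping time. In the library whose members are the individual vectors of the set, $\min_B\mathcal R_B(\epsilon)\le\epsilon^2$.

It is natural to respond by giving the model all the candidate eigenfunctions at once.

**Example 2.2 (Pooling the bases fails).** Let $f=\sum_{j\le M}a_jb_j^D\beta_je_j$. Train all parameters by gradient flow on $\frac12\|z-f\|^2$, from $a_j=\sqrt\lambda$, $b_j=b_0$ and $\beta_j=0$. There are a library of two systems, with $M\asymp1/\epsilon$, and a unit signal with $\min_B\mathcal R_B(\epsilon)\le2\epsilon^2$, such that with probability tending to one as $\epsilon\to0$,
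$$\|f_t-\theta^*\|^2\gtrsim\epsilon\qquad\text{for all }t\ge0,\ D\ge0,\ \lambda>0,\ b_0>0.$$

In this example a vector from the wrong system is learned first, because it is the one most correlated with the signal. The remaining residual is so small that the flow starts fitting noise before it corrects the mistake.

## 3 Adapting the Eigenfunctions by Over-parameterization

Consider the predictor and its kernel
$$f=\sum_{j=1}^Ma_j\beta_je_j,\qquad K_a=\sum_{j=1}^Ma_j^2\,e_j\otimes e_j.$$
Since the $e_j$ are not orthogonal, changing $a$ moves the eigenfunctions of $K_a$ as well as its eigenvalues. We restrict $a$ to
$$\mathcal A=\big\{a:\ a\odot a\in\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S\}\big\}.\tag{2}$$
This set is convex (Appendix C.1). On it, $K_a$ is an average of projections, so $\|K_a\|\le1$. For one basis the constraint reads $\max_j|a_j|\le1$. For a list of bases with disjoint index sets it reads $\sum_B\max_{j\in B}a_j^2\le1$, which bounds the sum of the squared spectral norms of the branches.

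**Tree libraries.** Place the $e_j$ at the leaves of a rooted tree whose internal nodes are *sum* nodes or *choice* nodes. Require that vectors below different children of a sum node be orthogonal. A member of the library is obtained by descending from the root, keeping all children of each sum node and one child of each choice node. Wavelet packets and cosine packets in $\mathbb R^N$ have this form, with $M=O(N\ln N)$ vectors and exponentially many bases (Coifman and Wickerhauser, 1992).

For such a library, assign the value $a_j^2$ to leaf $j$, take maxima at sum nodes, and take sums at choice nodes. Then $a\in\mathcal A$ exactly when the value at the root is at most one (Appendix B.3). Projection onto $\mathcal A$ is therefore a convex program of size $O(M)$.

### 3.1 Over-parameterized gradient descent with normalized features

Let $L(a,\beta)=\frac12\|z-f\|^2+\frac12\|\beta\|^2$, and let $\mathcal N(a)$ be the normal cone of $\mathcal A$ at $a$. We train both layers simultaneously by the projected gradient flow
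$$\dot a\in-\eta\nabla_aL-\mathcal N(a),\qquad\dot\beta=-\nabla_\beta L,\qquad a_j(0)=\lambda_j^{1/2},\quad\beta_j(0)=0.\tag{3}$$
Its discrete version with step size $h$ is
$$a^+=\operatorname{Proj}_{\mathcal A}(a-h\eta\nabla_aL),\qquad\beta^+=\beta-h\nabla_\beta L.\tag{4}$$
The weight decay halves a component whose eigenvalue is one, so our estimator is $2f_t$.

Neither the loss nor the constraint involves the noise level, and they do not denoise. If the library contains a basis of $H$, every global minimizer has $2f=z$. The denoising comes from stopping early.

Let $Z$ be the norm of the projection of $z$ onto the span of the $e_j$, which is observable. Put $\bar\epsilon^2=\epsilon^2\ln(eM)$.

**Theorem 3.1.** *Consider the model (1) with any library and any $\theta^*\in H$. Let $\lambda_j>0$ satisfy $\sum_j\lambda_j\le1$, and let $0<\eta\le(32\sqrt MZ^2)^{-1}$. Fix $0<T_1\le T_2$, and stop the flow (3) at any time $t$ with $T_1\le\bar\epsilon^2\eta t\le T_2$. Then*
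$$\mathbb E\|2f_t-\theta^*\|^2\lesssim\mathcal E:=\min_{S\in\mathcal S}\Big\{\|(I-P_S)\theta^*\|^2+\bar\epsilon^2\Big(1+\sum_{j\in S}\ln\frac e{\lambda_j}\Big)\Big\},\tag{5}$$
*where the constant depends only on $T_1$ and $T_2$. The same bound holds after $t/h$ steps of (4), provided that $h\le[4M(1+t)^2]^{-1}$.*

*In particular, if $\lambda_j=1/M$, or if $\lambda_j\asymp j^{-\gamma}$ for a fixed $\gamma>1$, then*
$$\mathbb E\|2f_t-\theta^*\|^2\lesssim\bar\epsilon^2+\min_{B\in\mathcal B}\mathcal R_B\big(\epsilon\ln(eM)\big)\le\ln^2(eM)\Big[\epsilon^2+\min_{B\in\mathcal B}\mathcal R_B(\epsilon)\Big].\tag{6}$$

With $\eta$ and $h$ of the order of their upper limits, the number of steps is polynomial in $M$ and $Z/\epsilon$.

### 3.2 Towards wider over-parameterization

Width can replace both the constraint and the weight decay. Let $(K_m)$ be a finite family of finite-rank operators with $0\preceq K_m\preceq I$ and arbitrary eigenfunctions. Let $(\pi_m)$ be positive weights with sum one. Draw features from the Gaussian mixture $\Pi=\sum_m\pi_mN(0,K_m)$, and put
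$$f=\int a(\phi)\beta(\phi)\,\phi\,d\Pi(\phi).$$
The gradient flow of $\frac12\|z-f\|^2$ in $L^2(\Pi)\times L^2(\Pi)$ is
$$\dot a(\phi)=\beta(\phi)\langle\phi,z-f\rangle,\qquad\dot\beta(\phi)=a(\phi)\langle\phi,z-f\rangle,\qquad a_0\equiv\sqrt\alpha,\quad\beta_0\equiv0.\tag{7}$$
These are the two-layer equations of Li and Lin, with random features in place of a basis.

**Theorem 3.2.** *Consider the model (1) with $1\le\|\theta^*\|\le2$. Let $t_0=1/(300\epsilon)$ and $\alpha=t_0^{-1}e^{-2t_0^2}$. Stop the flow (7) at any $t\in[3t_0,6t_0]$, and let $\hat\theta$ be the projection of $f_t$ onto the ball of radius $2$. Then, with an absolute constant,*
$$\mathbb E\|\hat\theta-\theta^*\|^2\lesssim\min_m\Big\{\langle\theta^*,(I-K_m)\theta^*\rangle+\epsilon^2\ln\frac e{\pi_m}\Big\}+\epsilon^2\ln\sum_m\pi_me^{\operatorname{tr}K_m}.\tag{8}$$

The lower bound on $\|\theta^*\|$ is easy to arrange. If $\|\theta^*\|\le1$, append a coordinate with known signal $1$ and simulated noise, and replace $K_m$ by $1\oplus K_m$. This adds $\epsilon^2$ to the right side of (8).

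### 3.3 Discussion of the results

**Benefits of learning the eigenfunctions.** On the two examples of Section 2, Theorem 3.1 gives the risk $O(\epsilon^2\ln^2(1/\epsilon))$. The lower bounds there were of order $1$ and $\epsilon$. The next corollary treats two classes in which the appropriate basis depends on the target. Part (i) is a version of the low-dimensional example of Li and Lin in which the relevant directions need not be coordinate axes.

**Corollary 3.3.** *In each case below there is a tree library with $M\le\epsilon^{-O(1)}$, not depending on $\theta^*$ or $s$, for which (3) with $\lambda_j=1/M$ has the stated risk as $\epsilon\to0$.*

*(i) Let $H$ be $L^2$ of the unit ball in $\mathbb R^d$, with $d$ fixed. Let $\theta^*=g(U\,\cdot)$, where $U\in\mathbb R^{d_0\times d}$ has orthonormal rows and $g$ is Hölder of order $s>0$. The risk is $O\big((\epsilon\ln(1/\epsilon))^{4s/(2s+d_0)}\big)$. If $\|\theta^*\|\le1$, a single wide model attains $O(\epsilon^{4s/(2s+d_0)})$ for all $s$, $d_0$ and $U$.*

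*(ii) Let $H=L^2([0,1]^2)$ and fix an integer $\bar s$. Let $\theta^*$ equal $g_1$ below the graph of $\psi$ and $g_2$ above it, where $g_1,g_2,\psi$ are Hölder of order $s\in[1,\bar s]$. The risk is $O\big((\epsilon\ln(1/\epsilon))^{2s/(s+1)}\big)$.*

Without the logarithms, these are the minimax rates; for (ii), see Korostelev and Tsybakov (1993).

**The learned kernel.** The kernel produced by training is itself well adapted to the signal.

**Proposition 3.4.** *Under the conditions of Theorem 3.1, let $\hat P$ be the projection onto the eigenfunctions of $K_{a(t)}$ with eigenvalue at least $1/2$. Then*
$$\mathbb E\big[\|(I-\hat P)\theta^*\|^2+\bar\epsilon^2\operatorname{rank}\hat P\big]\lesssim\mathcal E.$$

The quantity in brackets dominates the feature error measure of Li and Lin (2025b). The proposition does not claim that one basis of the library is identified, since many may be equally good.

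**Adaptive choice of the stopping time.** In Theorem 3.1 the training time of the feature layer, $\eta t$, depends only on $\epsilon$ and $M$. In Theorem 3.2 the stopping time is of order $1/\epsilon$, as in the fixed-basis result. Neither theorem uses held-out data or a source condition.

**Effect of the width.** For a library, take $K_S=P_S$ and $\pi_S\propto\prod_{j\in S}\lambda_j$, where $\sum_j\lambda_j\le1$. The normalizing constant lies in $[1,e]$, and $\sum_S\pi_Se^{|S|}\le e^e$. With $\lambda_j=1/M$, (8) gives
$$\mathbb E\|\hat\theta-\theta^*\|^2\lesssim\ln(eM)\Big[\epsilon^2+\min_{B\in\mathcal B}\mathcal R_B(\epsilon)\Big].$$
No estimator can improve the order of this factor, even for one basis (Donoho and Johnstone, 1994a). For tree libraries, the infinite-width vector field can be evaluated exactly in $O(M)$ operations, apart from the transforms to and from the coefficients (Appendix C.2).

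Theorem 3.2 also applies to any finite list of kernel gradient flows, each with its own kernel and stopping time. Let $\mathcal R_m$ be the risk of the $m$-th flow. Let $K_m$ project onto the eigenfunctions on which its shrinkage factor is at least $1/2$. Comparing coordinates gives $\|(I-K_m)\theta^*\|^2+\epsilon^2\operatorname{tr}K_m\le4\mathcal R_m$. For any positive probability vector $\mu$, put $\pi_m=\mu_me^{-\operatorname{tr}K_m}$ and give the remaining mass to the zero operator. Then
$$\mathbb E\|\hat\theta-\theta^*\|^2\lesssim\min_m\big\{\mathcal R_m+\epsilon^2\ln(e/\mu_m)\big\}.$$

**Comparison with previous works.**

- **Eigenfunctions.** Li and Lin (2024, 2025a) and the training results of Huang et al. (2026) use one given basis. Li and Lin (2025b) also learn the index directions of a Gaussian index model. Our library is arbitrary, and Theorem 3.1 holds for every signal.
- **Correlated features.** Vaškevičius et al. (2019) and Zhao et al. (2022) assume restricted isometry. The general bounds for early-stopped mirror descent (Vaškevičius et al., 2020; Wegel et al., 2025) are expressed through the local complexity of convex sets. Our benchmark is a union of subspaces at arbitrary angles, and Example 2.2 shows that the usual diagonal network can miss it.
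- **Best-basis methods.** The benchmark and the rates in Corollary 3.3 are classical for penalized selection (Donoho and Johnstone, 1994b; Birgé and Massart, 2001; Dossal et al., 2011). Our contribution is to attain them by joint gradient training, with early stopping in place of the complexity penalty.

### 3.4 Proof outline

**Equation analysis.** For each $S\in\mathcal S$ we construct a function $V\ge\operatorname{tr}K_a/(2\eta)$ such that
$$\dot V\le2\Big(\min_\beta L(\mathbf 1_S,\beta)-L(a,\beta)\Big).$$
Thus the non-convex flow (3) obeys the inequality that one expects of a convex flow. The function $V$ involves the ratios $\beta_j/a_j$, which keep following the residual even when the constraint has made $a_j$ exponentially small. This lets a basis that falls behind early recover later.

**The generalization error.** Up to an additive constant, $\min_\beta L(a,\beta)$ is comparable to $\langle\theta^*,(I-K_a)\theta^*\rangle$, with a random error of order $\bar\epsilon^2(1+\operatorname{tr}K_a)$. The inequality for $V$ then closes under Gronwall's lemma up to time $\eta t\asymp\bar\epsilon^{-2}$. It bounds both the trace and the loss, and these bound the risk. For the wide model, we use convexity to compare the integrated residual with an explicit piecewise linear path.

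## 4 Conclusion and Future Work

Early-stopped over-parameterized gradient flow can learn eigenvalues and eigenfunctions together, and can match the best kernel from any library up to logarithmic factors.

The results have several limitations. We treat Gaussian white noise, which includes fixed design but not random design. The finite model uses a constraint, weight decay and a smaller learning rate for the features. Example 2.2 shows that the unmodified flow fails, but not that each of these changes is needed. The wide model uses an exponentially small initialization, and we make no claim about approximating it with a moderate number of sampled features. The constants are not optimized.

The library is also specified in advance. It would be interesting to identify the libraries that standard network architectures use implicitly.

## A Additional related works

**Kernel learning.** Minimizing $\langle z,(I+K)^{-1}z\rangle$ over a convex set of kernels is a form of multiple kernel learning (Lanckriet et al., 2004). Weights confined to $[0,1]$ appear in the relaxations of sparsity by Argyriou et al. (2012) and Pilanci et al. (2015), together with an explicit trace budget. Spectral constraints on layers are used by Cisse et al. (2017).

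**Ideas used in the proofs.** The logarithmic part of $V$ is adapted from the relative entropy on a combinatorial polytope (Koolen et al., 2010). The use of a potential inequality to analyze early stopping follows Vaškevičius et al. (2020). The hyperbolic solution of (7) is standard (Woodworth et al., 2020), and Berthier and Pillaud-Vivien (2026) study small-initialization limits of such mirror flows.

The weights in Appendix C.2 resemble the exponential weights of Leung and Barron (2006), but are evaluated at the evolving integrated residual. Both of our models charge a mixture for disagreement among its components, as $Q$-aggregation does explicitly (Dai et al., 2012). Example 2.2 is in the spirit of Zhang et al. (2017). The library in Corollary 3.3(ii) is a higher-order version of wedgelets (Donoho, 1999).

## B Supplementary Technical Details

### B.1 Example 2.1

Let $q$ be a uniformly random polynomial of degree at most three over $\mathbb F_N$. Put $\theta^*=N^{-1/2}((-1)^{\operatorname{Tr}q(i)})_{i\in\mathbb F_N}$. The signs are uniform and four-wise independent. Adding a constant of trace one to $q$ shows that the law of $\theta^*$ is symmetric.

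Thus $X_i=\langle\theta^*,v_i\rangle$ is symmetric, with $\mathbb EX_i^2\le\epsilon^2$ and $\mathbb EX_i^4\le3(\mathbb EX_i^2)^2$. It follows that
$$\mathbb E\big[X_i^2\mathbf 1\{X_i^2\le6\epsilon^2\}\big]\ge\mathbb EX_i^2-\frac{\mathbb EX_i^4}{6\epsilon^2}\ge\tfrac12\mathbb EX_i^2.$$
Condition on a value of $|X_i|$ in $(0,\sqrt6\,\epsilon]$. Any function of $\langle z,v_i\rangle$ misses the sign of $X_i$ with probability at least $c=\mathbb P\{N(0,1)>\sqrt6\}$, and its squared error is then at least $X_i^2$. Since $\sum_iX_i^2=1$, the average risk is at least $c/2$. ∎

### B.2 Example 2.2

Each triple $(a_j,b_j,\beta_j)$ moves along the same integral curve of $\nabla(ab^D\beta)$, at speed $\langle z-f,e_j\rangle$. Therefore
$$\theta_j:=a_jb_j^D\beta_j=g(u_j),\qquad u_j=\int_0^t\langle z-f_s,e_j\rangle\,ds,$$
where $g$ is an odd increasing map from an interval onto $\mathbb R$. Its derivative is $\|\nabla(ab^D\beta)\|^2$, which increases for $u\ge0$. With $U=g^{-1}(1/2)$, convexity gives $g^{-1}(1)\le2U$.

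Let $(v_i)$ be orthonormal, $J=\lceil1/\epsilon\rceil$ and $\delta^2=\epsilon/200$. Set
$$\theta^*=(v_1+v_2)/\sqrt2,\qquad v_0=\sqrt{1-\delta^2}\,\theta^*+\delta v_3.$$
The two systems are $\{v_1,v_2,v_4,\dots,v_{J+3}\}$ and $\{v_0\}$. The flow splits into one block on $\operatorname{span}(v_1,v_2,v_3)$ and $J$ scalar equations.

With probability tending to one, two things hold. At least $J/4$ of the scalar observations have magnitude at least $\epsilon$. The observation in the block equals $\sum_{i=0}^2\vartheta_iv_i$ with all $|\vartheta_i|\le1$, because $\epsilon/\delta\to0$.

*Late times, $t\ge2U/\epsilon$.* Each of those $J/4$ coordinates has $|\theta_j|\ge\epsilon/2$. Otherwise $|\dot u_j|\ge\epsilon/2$ throughout, with constant sign, which gives $|u_j|\ge U$ and $|\theta_j|\ge1/2$. The squared error is therefore at least $\epsilon/16$.

*Early times, $t\le2U/\epsilon$.* Let $r$ be the residual in the block and $p=\int_0^tr$. Then
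$$\int_0^t\|r\|^2=\sum_{i=0}^2\int_0^{u_i}(\vartheta_i-g(s))\,ds\le3g^{-1}(1)\le6U.$$
Hence $\delta\|p\|\le\delta\sqrt{6Ut}\le U/4$. Suppose that $\|f_t-\theta^*\|\le\delta/10$. The $v_3$ coordinate gives $|\theta_0|\le1/10$, and then $\theta_1,\theta_2\ge1/2$. Thus $u_1,u_2\ge U$, and
$$u_0=\sqrt{1-\delta^2}\,\frac{u_1+u_2}{\sqrt2}+\delta\langle p,v_3\rangle\ge1.4U-U/4>U.$$
This gives $\theta_0>1/2$, a contradiction. So the squared error exceeds $\delta^2/100$. ∎

### B.3 The constraint for tree libraries

Associate with each node the polytope $\operatorname{conv}\{\mathbf 1_S\}$ of its subtree. At a leaf it is $[0,1]$. At a sum node it is the product of the children's polytopes, so its gauge is the maximum of their gauges. At a choice node it is the convex hull of polytopes that contain zero and lie in complementary coordinate subspaces, so its gauge is the sum of their gauges. Induction gives the description in Section 3. ∎

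## C Analysis of the gradient flow

### C.1 The finite parameterization

Write $x=a\odot a$, $r=z-f$ and $r_j=\langle r,e_j\rangle$.

**The constraint.** The polytope $\mathcal P=\operatorname{conv}\{\mathbf 1_S\}$ contains the coordinate vectors and is closed under decreasing coordinates within $\mathbb R_+^M$. Such a polytope has the form $\{x\ge0:\langle c,x\rangle\le1\text{ for all }c\in\mathcal C\}$ for a finite set $\mathcal C\subset\mathbb R_+^M$ (Fulkerson, 1971).

Hence $\mathcal A$ is defined by the convex inequalities $\sum_jc_ja_j^2\le1$, which are strict at zero. Every normal vector at $a$ is therefore $a\odot\nu$, where $\nu$ is a nonnegative combination of the active $c$. In particular,
$$\nu\ge0,\qquad\langle\nu,x'\rangle\le\langle\nu,x\rangle\quad\text{for all }x'\in\mathcal P.\tag{9}$$

Equation (3) is a locally Lipschitz perturbation of a maximal monotone evolution, so it has a unique locally Lipschitz solution (Brezis, 1973). The bounds below make the solution global. For almost every $t$,
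$$\dot a_j=\eta(\beta_jr_j-\nu_ja_j),\qquad\dot\beta_j=a_jr_j-\beta_j.$$
At a point of differentiability both $\pm\dot a$ are tangent to $\mathcal A$, so $\langle a\odot\nu,\dot a\rangle=0$. Consequently $\|a\odot\nu\|\le\|\nabla_aL\|$ and $\dot L=-\|\dot a\|^2/\eta-\|\dot\beta\|^2\le0$.

Put $u_j=\beta_j/a_j$ and $\gamma_j=\eta(u_jr_j-\nu_j)$. The equations become
$$\dot a_j=\gamma_ja_j,\qquad\dot u_j=r_j-(1+\gamma_j)u_j.\tag{10}$$

For (4), the projection gives $a-h\eta\nabla_aL-a^+=h\eta\,a^+\odot\nu$. Here $\nu$ satisfies (9) at $x^+$, and $\|a^+\odot\nu\|\le\|\nabla_aL\|$. Thus
$$a_j^+=a_j\,\frac{1+h\eta u_jr_j}{1+h\eta\nu_j},\qquad u_j^+=\big((1-h)u_j+hr_j\big)\frac{a_j}{a_j^+}.\tag{11}$$

**Lemma C.1 (A priori bounds).** *Along (3), and along (4) with $h\le1/4$,*
$$0<a_j\le1,\quad\|\beta\|\le Z,\quad|r_j|\le2Z,\quad|u_j|\le4Z,\quad\eta\nu_j\le\tfrac1{16},\quad|\gamma_j|\le\tfrac5{16}.$$

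*Proof.* Let $\Phi v=(a_j\langle v,e_j\rangle)_j$. Then $\Phi^*\Phi=K_a\preceq I$, $f=\Phi^*\beta$ and $-\nabla_\beta L=\Phi z-(I+\Phi\Phi^*)\beta$. Hence $\|\beta\|\le Z$ in both continuous and discrete time. This gives $|r_j|\le2Z$ and $\|\nabla_aL\|\le2Z^2$.

By (9), $\nu_j\le\langle\nu,x\rangle\le\|a\odot\nu\|\|a\|\le2\sqrt MZ^2$, with $a^+$ in place of $a$ in discrete time. So $\eta\nu_j\le1/16$.

While $|u_j|\le4Z$, we have $\eta|u_jr_j|\le1/4$. Then $|\gamma_j|\le5/16$ and $a_j$ stays positive. In (10), the derivative of $|u_j|$ at the value $4Z$ is at most $2Z-\frac{11}{16}\cdot4Z<0$. In (11),
$$|u_j^+|\le4Z\,\frac{(1-h/2)(1+h/16)}{1-h/4}\le4Z.$$
The bound on $u_j$ is thus preserved in both cases. ∎

Fix $S\in\mathcal S$. Let $y_j=\langle z,e_j\rangle/2$ for $j\in S$, and let $g=\sum_{j\in S}y_je_j$. By orthonormality,
$$L_S:=\min_\beta L(\mathbf 1_S,\beta)=\tfrac12\|z-g\|^2+\tfrac12\|y\|^2.$$
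Define
$$V=\frac{|x|}{2\eta}+\frac{\|\beta\|^2}2+\sum_{j\in S}\Big[\Big(\frac1\eta+y_j^2\Big)\ln\frac1{a_j}+\frac{(u_j-2y_j)^2}2\Big].$$
Every term is nonnegative.

**Lemma C.2 (Lyapunov inequality).** *For $0\le s'\le s\le t$,*
$$V(s)\le V(0)+2\int_0^s(L_S-L)+\Delta,\qquad L(s)\le L(s')+\Delta.\tag{12}$$
*For the flow, $\Delta=0$. For (4), the inequalities hold at multiples of $h$, with a piecewise constant integrand and $\Delta=O(thM/\eta)$.*

*Proof.* By (10),
$$\frac d{dt}\frac{|x|}{2\eta}=\langle f,r\rangle-\langle\nu,x\rangle,\qquad\frac d{dt}\frac{\|\beta\|^2}2=\langle f,r\rangle-\|\beta\|^2.$$
Omitting the index $j$, the derivative of the bracket in $V$ is
$$-(ur-\nu)-\gamma y^2+(u-2y)\big(r-(1+\gamma)u\big)=\nu-2yr+y^2-(1+\gamma)(u-y)^2.$$
Summing these gives the identity
$$\dot V=2\langle f-g,r\rangle+\|y\|^2-\|\beta\|^2+\langle\nu,\mathbf 1_S-x\rangle-\sum_{j\in S}(1+\gamma_j)(u_j-y_j)^2.$$
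Now $2\langle f-g,r\rangle\le\|z-g\|^2-\|r\|^2$ and $1+\gamma_j>0$. Therefore
$$\dot V\le2(L_S-L)+\langle\nu,\mathbf 1_S-x\rangle.\tag{13}$$
Together with (9), this proves the lemma for the flow.

For a discrete step, let dots denote derivatives in the direction (10), using the multiplier $\nu$ of that step. The computation of (13) is algebraic and still applies. By (11) and Lemma C.1,
$$\ln(a_j^+/a_j)=h\gamma_j+O(h^2),\qquad u_j^+-u_j=h\dot u_j+O(h^2Z),\qquad\beta^+-\beta=h\dot\beta.$$
Here $|\dot u_j|$, $\|\dot\beta\|$ and $\|\dot f\|$ are $O(Z)$, and $\|f^+-f-h\dot f\|=O(h^2MZ)$. Since $Z^2\le1/\eta$, it follows that
$$V^+-V=h\dot V+O(h^2M/\eta),\qquad L^+-L=h\dot L+O(h^2M/\eta).$$
Apply (9) at $x^+$. It gives $\langle\nu,\mathbf 1_S-x\rangle\le\langle\nu,x^+-x\rangle=O(hM/\eta)$, and also
$$\dot L=-\|\dot\beta\|^2-\sum_jx_j\gamma_j\Big(\frac{\gamma_j}\eta+\nu_j\Big)\le-\frac{\langle\nu,x^+-x\rangle}{2h}+O(hM/\eta)\le O(hM/\eta).$$
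Summing over at most $t/h$ steps proves (12). ∎

### C.2 The wide parameterization

Let $q(t)=\int_0^t(z-f_s)\,ds$. The solution of (7) is $a=\sqrt\alpha\cosh\langle\phi,q\rangle$ and $\beta=\sqrt\alpha\sinh\langle\phi,q\rangle$. A Gaussian integral gives
$$f=\frac\alpha2\int\sinh(2\langle\phi,q\rangle)\,\phi\,d\Pi=\alpha\sum_m\pi_me^{2\langle q,K_mq\rangle}K_mq.$$
Set $\tau=t/t_0$, $p=q/t_0$ and $\Lambda=2t_0^2$. Then
$$\frac{dp}{d\tau}=z-f,\qquad f=\sum_mw_mK_mp,\qquad w_m=\pi_me^{\Lambda(\langle p,K_mp\rangle-1)}.\tag{14}$$
With $W(p)=\sum_mw_m$, we have $f=\nabla W/(2\Lambda)$. The function $W$ is convex, so $\|z-f\|$ is non-increasing and the solution is global.

For a tree library with the weights of Section 3.3, $W$ is proportional to $\sum_S\prod_{j\in S}\lambda_je^{\Lambda\langle p,e_j\rangle^2}$. This sum equals $1+\lambda_je^{\Lambda\langle p,e_j\rangle^2}$ at a leaf. At a sum node it is the product of the children's values. At a choice node its excess over one is the sum of the children's excesses. One pass up the tree and one pass down therefore give its gradient in the variables $\langle p,e_j\rangle$.

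Let $v_*=\theta^*/\|\theta^*\|$, and write $z=\rho v_*+\zeta$ with $\zeta\perp v_*$. Define
$$\delta_m=\langle v_*,(I-K_m)v_*\rangle,\qquad N_m=|\langle\zeta,(I-K_m)v_*\rangle|+\langle\zeta,K_m\zeta\rangle,\qquad\Xi=\sum_m\pi_me^{\Lambda(73N_m-\delta_m/8)}.$$
For a fixed index $k$, put
$$R=\delta_k+N_k+\langle\xi,v_*\rangle^2+\Lambda^{-1}\big(\ln(e/\pi_k)+\ln(1+\Xi)\big).$$

**Lemma C.3.** *There is an absolute constant $r_0>0$ such that, if $1\le\|\theta^*\|\le2$ and $R\le r_0$, then $\|f-\theta^*\|^2\lesssim R$ for all $\tau\in[3,6]$.*

*Proof.* Take $r_0\le1/4$, so that $\rho\in[1/2,5/2]$. Let $\kappa=\sqrt{1-R}$ and $\tau_0=\kappa/\rho\le2$. We compare $p$ with the path
$$p^\circ(\tau)=\min(\rho\tau,\kappa)\,v_*+\tau\zeta,\qquad d=p-p^\circ.$$

*Step 1: the exponents.* For $\tau\in[\tau_0,6]$, put $v=\kappa v_*+d$. Since $\zeta\perp v_*$,
$$\langle p,K_mp\rangle=\|v\|^2-\langle v,(I-K_m)v\rangle-2\tau\kappa\langle\zeta,(I-K_m)v_*\rangle+2\tau\langle K_m\zeta,d\rangle+\tau^2\langle\zeta,K_m\zeta\rangle.$$
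The last three terms have total magnitude at most $72N_m+\|d\|^2$. Also $\delta_m/4-\|d\|^2\le\langle v,(I-K_m)v\rangle\le2\delta_m+2\|d\|^2$. Hence, for every value of $d$,
$$-2\delta_m-72N_m-3\|d\|^2\le\langle p,K_mp\rangle-\|v\|^2\le-\delta_m/4+72N_m+2\|d\|^2.\tag{15}$$
Taking $d=0$ gives $W(p^\circ)\le e^{-\Lambda R}\,\Xi\le1$. The same bound holds before $\tau_0$, because there $p^\circ(\tau)=(\tau/\tau_0)p^\circ(\tau_0)$.

*Step 2: the flow stays near the path.* Write $W=W(p)$. By convexity, $\langle d,f\rangle\ge(W-1)/(2\Lambda)$, so
$$\frac12\frac d{d\tau}\|d\|^2\le\rho\langle d,v_*\rangle\mathbf 1\{\tau>\tau_0\}+\frac{1-W}{2\Lambda}.$$
For $\tau>\tau_0$, combine $W\ge w_k$, the lower bound in (15), and $\|v\|^2=1-R+2\kappa\langle d,v_*\rangle+\|d\|^2$. This gives
$$2\kappa\langle d,v_*\rangle\le\Lambda^{-1}\ln W+CR+2\|d\|^2.$$
We have $\rho/(2\kappa)\le2$, so $\frac\rho{2\kappa}\ln W-\frac W2$ is bounded above by an absolute constant. Since $1/\Lambda\le R$, we get $\frac d{d\tau}\|d\|^2\le C(R+\|d\|^2)$. As $d(0)=0$, Gronwall's lemma gives $\|d\|^2\lesssim R$ on $[0,6]$.

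*Step 3: the weights favor good kernels.* Let $\tau\in[\tau_0,6]$ and $\omega_m=w_m/W$. By (15),
$$\omega_m\le w_m/w_k\le\pi_me^{\Lambda(72N_m-\delta_m/4+CR)}.$$
Thus $\sum_m\omega_me^{\Lambda(N_m+\delta_m/8)}\le e^{C\Lambda R}\,\Xi$, and Jensen's inequality gives $\sum_m\omega_m(N_m+\delta_m)\lesssim R$.

Put $\bar K=\sum_m\omega_mK_m$ and $g=\bar Kp$, so that $f=Wg$. We have
$$g-\kappa v_*=-\kappa(I-\bar K)v_*+\tau\bar K\zeta+\bar Kd.$$
Since $A^2\preceq A$ whenever $0\preceq A\preceq I$, it follows that
$$\|g-\kappa v_*\|^2\lesssim R,\qquad|\langle\zeta,g\rangle|\lesssim R.\tag{16}$$

*Step 4: the scale of the fit.* The function
$$\ell(\tau)=\|z-f\|^2-\|\zeta\|^2=\|\rho v_*-Wg\|^2-2W\langle\zeta,g\rangle$$
is non-increasing, with $\ell(0)=\rho^2$. Hence $W\|g\|^2\le2\rho\|g\|+2|\langle\zeta,g\rangle|$. For small $r_0$, (16) gives $\|g\|\ge1/2$, and so $W\lesssim1$. By (16) again, on $[\tau_0,6]$,
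$$\ell=\|\rho v_*-f\|^2+O(R)=(\rho-\langle f,v_*\rangle)^2+O(R).$$
The integral of $\rho-\langle f,v_*\rangle$ over $[2,3]$ is $\langle d(3)-d(2),v_*\rangle=O(\sqrt R)$. By the mean value theorem, $\ell\le CR$ at some time in $[2,3]$, and therefore on all of $[3,6]$. Finally, $\|\rho v_*-\theta^*\|^2=\langle\xi,v_*\rangle^2\le R$. ∎

## D Main proofs

### D.1 Proof of Theorem 3.1

For $0\preceq K\preceq I$, define
$$\delta(K)=\langle\theta^*,(I-K)\theta^*\rangle,\qquad N(K)=|\langle\xi,(I-K)\theta^*\rangle|+\langle\xi,K\xi\rangle.$$

**The noise term.** Let
$$X=\sum_{S\in\mathcal S}(eM)^{-|S|}\exp\Big(\frac{N(P_S)-\delta(P_S)/32}{32\epsilon^2}\Big),\qquad U=32\ln(1+X).$$
Lemma E.1 with $s=1/32$ gives $\mathbb EX\le\sqrt2\sum_SM^{-|S|}\le\sqrt2\,e$, so $\mathbb EU\lesssim1$. Each summand is at most $X$, which gives $N(P_S)\le\delta(P_S)/32+32\bar\epsilon^2|S|+\epsilon^2U$.

The function $N$ is convex, while $\delta$ and the trace are affine. By (2), therefore, for every $a\in\mathcal A$,
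$$N(K_a)\le\delta(K_a)/32+32\bar\epsilon^2|x|+\epsilon^2U.\tag{17}$$

**The training loss measures the bias.** Write $K=K_a$ and $G=2K(I+K)^{-1}$. Let $\bar\beta$ minimize $L(a,\cdot)$. Its predictor is $Gz/2$, and $L(a,\bar\beta)=\frac12\|z\|^2-\frac14\langle z,Gz\rangle$. Define the centered loss
$$\ell=4L-2\|z\|^2+\|\theta^*\|^2+2\langle\xi,\theta^*\rangle.$$
Strong convexity in $\beta$ gives
$$\ell\ge\Gamma(K)+2\|\beta-\bar\beta\|^2,\qquad\Gamma(K)=\langle\theta^*,(I-G)\theta^*\rangle+2\langle\xi,(I-G)\theta^*\rangle-\langle\xi,G\xi\rangle,\tag{18}$$
with equality at $\beta=\bar\beta$.

We have $\frac12(I-K)\preceq I-G\preceq I-K$ and $G\preceq2K$. Moreover, $I-G=(I-K)-K(I+K)^{-1}(I-K)$. By Cauchy–Schwarz, the last two terms of $\Gamma$ have total magnitude at most $2N+2\sqrt{N\delta}\le6N+\delta/4$. Combining this with (17),
$$\delta(K)/16-192\bar\epsilon^2|x|-6\epsilon^2U\le\Gamma(K)\le2\delta(K)+192\bar\epsilon^2|x|+6\epsilon^2U.\tag{19}$$

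**The trace stays small.** Let $S$ attain the minimum in (5). Put $R=\mathcal E+\epsilon^2U$ and $Y=2\eta V$, so that $Y\ge|x|$. Since $4\eta\|y\|^2\le\eta Z^2\le1$,
$$Y(0)\le2+2\sum_{j\in S}\ln(1/\lambda_j).$$
Thus $\bar\epsilon^2Y(0)\lesssim R$. By (19), $\Gamma(P_S)\le CR$. The condition on $h$ gives $\eta\Delta\lesssim1$ and $\Delta\lesssim1/(\eta t)\lesssim\bar\epsilon^2$.

The first inequality in (12) now reads
$$Y(s)\le Y(0)+C+\eta\int_0^s\big(\Gamma(P_S)-\ell\big).\tag{20}$$
By (18) and (19), the integrand is at most $CR+192\bar\epsilon^2Y$. Since $\bar\epsilon^2\eta t\le T_2$, Gronwall's lemma yields
$$\bar\epsilon^2|x(t)|\le\bar\epsilon^2Y(t)\lesssim R.\tag{21}$$

**The error at the stopping time.** Use the second inequality in (12), then (20), $Y\ge0$ and $\bar\epsilon^2\eta t\ge T_1$:
$$\ell(t)\le\frac1t\int_0^t\ell+4\Delta\le\Gamma(P_S)+\frac{Y(0)+C}{\eta t}+4\Delta\le CR.$$
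Insert this and (21) into (17)–(19). At time $t$ we obtain
$$\delta(K)+N(K)+\|\beta-\bar\beta\|^2\lesssim R.\tag{22}$$
Finally, $\|\Phi\|\le1$ and $0\preceq G\preceq I$ imply
$$\|2f_t-\theta^*\|\le2\|\beta-\bar\beta\|+\|(I-G)\theta^*\|+\|G\xi\|\le2\|\beta-\bar\beta\|+\sqrt{\delta(K)}+\sqrt{2N(K)}.$$
Hence $\|2f_t-\theta^*\|^2\lesssim\mathcal E+\epsilon^2U$ for every realization of the noise. In particular, $\eta$, $h$ and $t$ may depend on the data. Taking expectations proves (5). The bound (6) follows from $\ln(e/\lambda_j)\lesssim\ln(eM)$. ∎

### D.2 Proof of Theorem 3.2

Let $k$ attain the minimum in (8), and let $C_\pi=\ln\sum_m\pi_me^{\operatorname{tr}K_m}$. Apply Lemma E.1 with $s=73\Lambda\epsilon^2=146/300^2$. Since $73s\le1/8$, we have $s^2/\epsilon^2\le\Lambda/8$. Therefore $\mathbb E\Xi\le\sqrt2e^{C_\pi}$ and $\mathbb E\ln(1+\Xi)\le1+C_\pi$.

Next, $\mathbb EN_k\le\epsilon\sqrt{\delta_k}+\epsilon^2\operatorname{tr}K_k$, where $\operatorname{tr}K_k\le C_\pi+\ln(1/\pi_k)$. Also $\delta_k\le\langle\theta^*,(I-K_k)\theta^*\rangle$. So the variable $R$ of Appendix C.2 has expectation at most a constant times the right side of (8).

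If $R\le r_0$, Lemma C.3 applies, and projection onto a ball containing $\theta^*$ cannot increase the error. If $R>r_0$, then $\|\hat\theta-\theta^*\|^2\le16\le16R/r_0$. In both cases $\|\hat\theta-\theta^*\|^2\lesssim R$. ∎

### D.3 Proof of Corollary 3.3

Write $\epsilon'=\epsilon\ln(1/\epsilon)$.

(i) For each $d_0\le d$, take an $\epsilon^2$-net of the possible matrices $U$. For each $U'$ in the net, orthonormalize the polynomials in $U'\cdot$ of degree at most $\epsilon^{-2}$, in order of degree. These systems form a tree library with $M\le\epsilon^{-O(1)}$.

By Jackson's theorem, $g$ is within $O(k^{-s})$ of a polynomial of degree $k$ in the supremum norm. Replacing $U$ by the nearest $U'$ costs $O(\epsilon^{2\min(s,1)})$. By (6), the risk is at most a constant times
$$k^{-2s}+\epsilon^{4\min(s,1)}+\epsilon'^2k^{d_0}.$$
Take $k\asymp\epsilon'^{-2/(2s+d_0)}$.

For the wide model, let $K_m$ range over the projections onto these polynomial spaces. Take $\pi_m=\mu_me^{-\operatorname{tr}K_m}$ with $\mu$ uniform, as in Section 3.3, and append a coordinate as after Theorem 3.2. The last term becomes $\epsilon^2(k^{d_0}+\ln(1/\epsilon))$. Take $k\asymp\epsilon^{-2/(2s+d_0)}$.

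(ii) Use dyadic squares of side at least $\epsilon^2$. A square is either split into four or cut along the graph of a polynomial of degree at most $\bar s$, with coefficients in $\epsilon^2\mathbb Z\cap[-1/\epsilon,1/\epsilon]$. On each side of a cut that has positive area, take an orthonormal basis of the polynomials of degree at most $\bar s$. This is a tree library with $M\le\epsilon^{-O(1)}$.

Let $J\le\epsilon^{-2}$ be a power of four. Start from the squares of side $J^{-1/2}$, and refine those that meet the graph of $\psi$ down to side $1/J$. Since $\psi$ is Lipschitz, there are $O(J)$ squares in total.

Cut the finest squares along rounded Taylor polynomials of $\psi$, and cut the others arbitrarily. The misassigned area is $O(J^{-s}+\epsilon^2)$. Taylor approximation of $g_1$ and $g_2$ adds a squared error $O(J^{-s})$. By (6), the risk is $O(J^{-s}+\epsilon'^2J)$. Take $J\asymp\epsilon'^{-2/(s+1)}$. ∎

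### D.4 Proof of Proposition 3.4

Since $0\preceq K\preceq I$, we have $\hat P\preceq2K$ and $I-\hat P\preceq2(I-K)$. Hence $\operatorname{rank}\hat P\le2|x|$ and $\|(I-\hat P)\theta^*\|^2\le2\delta(K)$. Apply (21) and (22), and take expectations. ∎

## E Auxiliary results

**Lemma E.1.** *Let $\zeta$ be centered Gaussian with covariance $\Sigma\preceq\epsilon^2I$. Let $v\in H$, $0\preceq K\preceq I$ and $0\le s\le1/8$. Put $\delta=\langle v,(I-K)v\rangle$ and $N=|\langle\zeta,(I-K)v\rangle|+\langle\zeta,K\zeta\rangle$. Then*
$$\mathbb Ee^{sN/\epsilon^2}\le\sqrt2\exp\big(s^2\delta/\epsilon^2+2s\operatorname{tr}K\big).$$

*Proof.* The variable $\langle\zeta,(I-K)v\rangle$ has variance at most $\epsilon^2\delta$, so
$$\mathbb E\exp\big(2s|\langle\zeta,(I-K)v\rangle|/\epsilon^2\big)\le2e^{2s^2\delta/\epsilon^2}.$$
The eigenvalues $\kappa_i$ of $\epsilon^{-2}\Sigma^{1/2}K\Sigma^{1/2}$ lie in $[0,1]$ and have sum at most $\operatorname{tr}K$. Since $-\ln(1-w)\le2w$ on $[0,1/2]$,
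$$\mathbb E\exp\big(2s\langle\zeta,K\zeta\rangle/\epsilon^2\big)=\prod_i(1-4s\kappa_i)^{-1/2}\le e^{4s\operatorname{tr}K}.$$
The Cauchy–Schwarz inequality combines the two bounds. ∎
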